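# The Exact One-Step Benefit of Chaining in Linear Associative Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Ozkara and Park (2026) proved that row normalization followed by the matrix sign can learn a linear associative memory in one step where Muon and gradient descent fail. Their theorem needs the answer dimension $d$ to grow faster than the square of the query dimension $n$. We determine, up to constant factors, how many facts Muon and this chain recover, for all polynomially bounded $d\ge n$ and all anisotropy exponents $0\le\beta<1$. In their range $1/2<\beta<1$, the separation is possible if and only if $d/n\to\infty$. We also prove that no update computed from the first gradient recovers more than $O(n^{1+1/(2\alpha)}(\log n)^{-1/(2\alpha)})$ facts, where $\alpha$ is the exponent of the fact frequencies. Exact Muon attains this ceiling for isotropic answers, which confirms, for the population gradient, a prediction of J. Kim et al. (2026).

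## 1 Introduction

Muon (Jordan et al., 2024) moves a weight matrix along the matrix sign of its negative gradient. For $G\in\mathbb R^{d\times n}$ of full column rank, this is
$$\operatorname{msign}(G)=G(G^\top G)^{-1/2}.$$
Up to sign, it is the linear minimization oracle (LMO) of the spectral-norm ball (Pethick et al., 2025). Row normalization $\mathrm{RN}$, which scales each row to unit length, is the oracle of another ball. Several recent optimizers compose the two. MuonEq (Chang et al., 2026), for instance, uses $\operatorname{msign}\circ\mathrm{RN}$.

Kim, Ozkara and Park (2026) call such compositions *chained LMOs*. Their main positive result, Theorem 2 of that paper, concerns a memory of $N$ facts with frequencies $p_i\propto i^{-\alpha}$ and answer scales $\sigma_a\asymp a^{-\beta}$. It assumes
$$\tfrac12<\beta<1,\qquad n^{1/(1-\beta)}\le d\le n^{\gamma},\qquad n^{1+(1-\beta+\varepsilon)/\alpha}\le N\le n^{1+(1/2-\varepsilon)/\alpha},\tag{1}$$
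and concludes that the one-step accuracies of $\operatorname{msign}\circ\mathrm{RN}$, Muon and gradient descent tend to $(1,0,0)$.

Condition (1) forces very tall matrices: for $\beta=3/4$ it requires $d\ge n^4$. It also leaves open when Muon succeeds, when the chain fails, and whether a longer chain could do better. We answer these questions.

- **Sharp capacities.** We find the number of facts recovered by Muon and by the chain up to constants, logarithms included (Theorem 2). This replaces the condition on $d$ in (1) by $d/n\to\infty$, which is also necessary, and removes both $\varepsilon$'s (Corollary 1).
- **A ceiling for every update.** No function of the gradient and the queries recovers more than $O(n(n/\log n)^{1/(2\alpha)})$ facts (Theorem 1). Under (1), the capacity of $\operatorname{msign}\circ\mathrm{RN}$ already has this order.
- **Attaining the ceiling for all diagonal scales.** Dividing by the gradient's row norms both before and after the matrix sign attains the ceiling for every positive diagonal anisotropy, even when $d=n$ (Proposition 2).

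Section 2 gives the model and the ceiling. Section 3 gives the capacities, Section 4 treats other normalizations, and Section 5 concludes. Appendix A discusses earlier work, and Appendices B–D contain the proofs.

## 2 Learning from a Single Gradient

We use the model of Kim, Ozkara and Park (2026). Fact $i\le N$ has query $y_i\sim\mathcal N(0,I_n)$ and answer $v_i=\Sigma x_i$, where $x_i\sim\mathcal N(0,I_d)$. All these Gaussian vectors are independent, and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ is positive. For a fixed $\alpha>1$, fact $i$ has weight $p_i=n^{-1/2}(n/i)^\alpha$ in the loss
$$\mathcal L(W)=\sum_{i}p_i\Big(-v_i^\top Wy_i+\log\sum_j e^{v_j^\top Wy_i}\Big),\qquad W\in\mathbb R^{d\times n}.$$
Our $x_i,y_i,p_i$ differ from theirs by deterministic positive factors, which affect none of the statements below.

A matrix $W$ *recovers* fact $i$ if $v_i^\top Wy_i>v_j^\top Wy_i$ for all $j\ne i$. Let $\operatorname{Rec}(W)$ count the recovered facts, and let $\operatorname{Acc}(W)=\operatorname{Rec}(W)/N$. Put $G=-\nabla\mathcal L(0)$ and $Y=[y_1,\dots,y_N]$.

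**Asymptotic regime.** All limits are as $n\to\infty$, and $a\ll b$ means $a/b\to0$. We write $Z=O_{\mathbb P}(a)$ if $Z/a$ is bounded in probability. We write $Z=\Omega_{\mathbb P}(a)$ if for each $\delta>0$ there is $c>0$ with $\mathbb P(Z\ge ca)\ge1-\delta$ eventually, and $\Theta_{\mathbb P}$ if both hold. Capacities are expressed through
$$\Phi(r)=n\Big(\frac r{\log n}\Big)^{1/(2\alpha)}.$$

**Assumption 1 (Scaling).** For a fixed $\gamma\ge2$, we have $n\ll N\le n^\gamma$ and $n\le d\le n^\gamma$.

**Theorem 1 (One-step ceiling).** *Under Assumption 1 there is $C=C(\alpha,\gamma)$ such that, for every positive diagonal $\Sigma$ and every $W$ that is a measurable function of $(G,Y)$,*
$$\mathbb P\big(\operatorname{Rec}(W)\le C\,\Phi(n)\big)\to1.$$

The function may depend on $\Sigma$ and on the frequencies, so the theorem covers chains of any length. The obstruction is interference from the $O(n)$ most frequent facts: an update that amplifies a rare fact's own answer also amplifies theirs.

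## 3 The Exact Benefit of Chaining

We compare
$$W_{\rm GD}=G,\qquad W_{\rm Muon}=\operatorname{msign}(G),\qquad W_{\rm chain}=\operatorname{msign}(\mathrm{RN}(G)).$$

**Assumption 2 (Anisotropy).** There are fixed $\beta\in[0,1)$ and $c_\sigma,C_\sigma>0$ with $c_\sigma a^{-\beta}\le\sigma_a\le C_\sigma a^{-\beta}$ for all $a$.

With $s_1=\sum_{a\le d}\sigma_a$ and $s_2=\sum_{a\le d}\sigma_a^2$, define the effective dimensions
$$r_{\rm Muon}=\frac n{s_2}\sum_{n/2<a\le d}\sigma_a^2,\qquad r_{\rm chain}=\min\Big\{n,\frac{s_1^2}{s_2}\Big\}.$$
Their orders are as follows.

| Anisotropy | $r_{\rm Muon}$ | $r_{\rm chain}$ |
|---|---|---|
| $0\le\beta<1/2$ | $n$ | $n$ |
| $\beta=1/2$ | $n\log(2d/n)/\log n$ | $\min\{n,\ d/\log n\}$ |
| $1/2<\beta<1$ | $n^{2-2\beta}$ | $\min\{n,\ d^{2-2\beta}\}$ |

**Theorem 2 (Sharp one-step capacity).** *Under Assumptions 1 and 2, let $(W,r)$ be either $(W_{\rm Muon},r_{\rm Muon})$ or $(W_{\rm chain},r_{\rm chain})$. Then*
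$$\operatorname{Rec}(W)=\Theta_{\mathbb P}\big(\min\{N,\Phi(r)\}\big),\qquad\text{and}\qquad \operatorname{Acc}(W)\xrightarrow{\mathbb P}1\ \text{ if }N\ll\Phi(r).\tag{2}$$
*In particular, $\operatorname{Acc}(W)\xrightarrow{\mathbb P}0$ if and only if $N\gg\Phi(r)$. Gradient descent satisfies $\mathbb E\operatorname{Rec}(W_{\rm GD})=O(n^{1/(2\alpha)}\log n)$.*

**Corollary 1 (Exact condition for separation).** *Under Assumptions 1 and 2,*
$$\big(\operatorname{Acc}(W_{\rm chain}),\operatorname{Acc}(W_{\rm Muon}),\operatorname{Acc}(W_{\rm GD})\big)\xrightarrow{\mathbb P}(1,0,0)\tag{3}$$
*whenever $\Phi(r_{\rm Muon})\ll N\ll\Phi(r_{\rm chain})$. Given $d=d_n$, whether some admissible $N=N_n$ satisfies (3) is decided as follows:*

1. *for $1/2<\beta<1$, if and only if $d/n\to\infty$;*
2. *for $\beta=1/2$, if and only if $d/n\to\infty$ and $d=n^{1+o(1)}$;*
3. *for $\beta<1/2$, never.*

For $\beta>1/2$, the chain meets the ceiling exactly when $d\gtrsim n^{1/(2-2\beta)}$, the square root of the dimension required in (1). The window of separation is then
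$$n^{1+(1-\beta)/\alpha}(\log n)^{-1/(2\alpha)}\ll N\ll n^{1+1/(2\alpha)}(\log n)^{-1/(2\alpha)}.$$
In this range Muon spends its $n$ singular directions on the $O(n)$ largest answer coordinates, so it gains nothing from a larger $d$. The chain spreads them over all $d$ coordinates.

The main difficulty in the proof is that $W$ depends on the query on which it is tested. We show that a rare query stays nearly isotropic and subgaussian after conditioning on the *entire gradient* and on any one wrong answer (Lemma C.1). This reduces retrieval to a trace and a few norms (Lemma C.2). No perturbation bound for the matrix sign is needed, so square matrices are covered too.

## 4 Other Normalizations

When $s_1^2/s_2\ll n$, the chain falls short of the ceiling. Equalizing the rows at the end, as $\mathrm{RN}\circ\operatorname{msign}$ does, cannot close the gap.

**Proposition 1.** *Under Assumptions 1 and 2, every measurable function $W$ of $G$ whose rows all have the same nonzero norm satisfies $\operatorname{Rec}(W)=O_{\mathbb P}(\Phi(r_{\rm chain}))$.*

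Using the original row norms a second time does close it. Let $\widehat\Sigma=\operatorname{diag}(\|G_{a,:}\|_2)$ and
$$W_{\rm white}=\widehat\Sigma^{-1}\operatorname{msign}(\widehat\Sigma^{-1}G).$$

**Proposition 2.** *Under Assumption 1 alone, for every positive diagonal $\Sigma$, the update $W_{\rm white}$ satisfies (2) with $r=n$.*

Combining Muon with a diagonal preconditioner is an existing idea (Veprikov et al., 2025; Wu et al., 2026). Our contribution here is the optimality guarantee.

## 5 Conclusion

For $1/2<\beta<1$, chaining improves Muon's one-step capacity by an unbounded factor exactly when the aspect ratio diverges. For $\beta<1/2$, Muon is already optimal up to a constant among all functions of the gradient. These results concern one step, the population gradient and the exact matrix sign. Leading constants, sharp rates for $d<n$ or $\beta\ge1$, and later steps remain open.

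## A Appendix: Related work

**Chained LMOs.** Kim, Ozkara and Park (2026) is the closest work. Besides the model, we take three ingredients from it: the factorization (4), the conditional score law (5), and the uniform small-ball estimate of Lemma B.1(d) with the averaging argument behind it. That paper shows that chaining can weaken worst-case guarantees, and Zhang and Lin (2026) prove a dimension-dependent lower bound for NorMuon.

**Muon and associative memory.** Wang et al. (2026) and Li et al. (2026) treat orthogonal embeddings. J. Kim et al. (2026) treat Gaussian embeddings with $d=n$ and $\Sigma=I$. For $N\gtrsim n^{2\alpha+2}$, they prove that a smoothed matrix sign recovers all facts up to order $n^{1+1/(2\alpha)}(\log n)^{-2-5/\alpha}$. They argue heuristically that this update is asymptotically optimal and that the exact matrix sign achieves the same rate.

For the population gradient, Theorems 1 and 2 prove both predictions and identify the power of the logarithm as $-1/(2\alpha)$. Their theorem also covers minibatches and recovers every leading fact simultaneously, whereas we count recovered facts.

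**Unrestricted memories.** Barnfield et al. (2026) and Giorlandino et al. (2026) study the threshold, of order $n^2/\log n$ when $d=n$, for *some* matrix to store all facts. Such a matrix may depend on all the answers. In Theorem 1 the answers are seen only through $G$.

## B Appendix: Proofs in Section 2

Write $L=\log n$, and "w.h.p." for "with probability tending to one". We take $n$ large throughout. Constants $c,C$ depend only on the fixed parameters, and in this appendix only on $\alpha,\gamma$. The norm $\|\cdot\|$ is Euclidean or operator, and $\|\cdot\|_*$ is nuclear. Eigenvalues $\lambda_k$ and singular values $\varsigma_k$ are listed in nonincreasing order. Fix $m=C_0n$ for a large absolute integer $C_0$.

Let $X=[x_1,\dots,x_N]$ and $\bar y=\frac1N\sum_jp_jy_j$. Let $K\in\mathbb R^{N\times n}$ have rows $(p_jy_j-\bar y)^\top$, and put $A=K^\top K$. Then
$$G=\Sigma XK=\Sigma\,\Xi A^{1/2},\qquad \Xi=XKA^{-1/2}.\tag{4}$$
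The $d\times n$ matrix $\Xi$, with rows $\xi_a^\top$, is standard Gaussian and independent of $Y$. To a function $W$ of $(G,Y)$ we associate
$$V=\Sigma W,\qquad T=\Xi^\top V,\qquad M=A^{-1/2}T=A^{-1}G^\top W,\qquad b_{ji}=p_j\,y_j^\top My_i .$$
With the rank-$n$ projection $P=KA^{-1}K^\top$, we have $X=\Xi A^{-1/2}K^\top+X(I-P)$. The two terms are independent given $Y$. Hence, given $(G,Y)$, the scores of query $i$ have the law
$$\big(x_j^\top Vy_i\big)_{j\le N}\overset{d}{=}\big(b_{ji}-\bar y^\top My_i+\|Vy_i\|\,z_j\big)_{j\le N},\qquad z\sim\mathcal N(0,I-P).\tag{5}$$

We use four standard facts (Davidson and Szarek, 2001; Vershynin, 2018).

**(F1)** Let $\Gamma$ be an $l\times k$ standard Gaussian matrix and $\Lambda$ a fixed diagonal matrix. With probability at least $1-2e^{-u}$, all unit $v$ satisfy
$$\big|\|\Lambda\Gamma v\|-\|\Lambda\|_F\big|\le C\|\Lambda\|\sqrt{k+u}.$$
This is Bernstein's inequality for $\Gamma^\top\Lambda^2\Gamma$ on a net. Also, for $k\le l$, we have $\varsigma_k(\Gamma)\ge\sqrt l-\sqrt k-\sqrt{2u}$ with probability at least $1-e^{-u}$.

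**(F2)** Take $k$ independent standard Gaussian vectors in $\mathbb R^n$. With probability at least $1-e^{-n}$, every intersection of two closed half-spaces has empirical frequency within $C\sqrt{n/k}$ of its Gaussian measure. This is the VC inequality combined with bounded differences.

**(F3)** A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$. It deviates from its mean by $t$ in a given direction with probability at most $e^{-t^2/2}$.

**(F4)** For a probability vector $w$, random variables $Z_a\ge0$ and $t>0$,
$$\mathbb P\Big(\sum_a w_aZ_a\le t/2\Big)\le2\max_a\mathbb P(Z_a\le t).$$
Indeed, on the event on the left, the indices with $Z_a\le t$ carry at least half of the weight. Diagonalizing $Q^\top Q$ gives, for any random vector $y$ and fixed matrix $Q\neq0$,
$$\mathbb P(\|Qy\|\le\eta\|Q\|_F)\le2\sup_{\|u\|=1}\mathbb P(|u^\top y|\le\sqrt2\eta).$$

### B.1 Geometry of the queries

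**Lemma B.1.** *W.h.p. the following event $\mathcal E_Y$ holds.*

*(a) $\|y_j\|\le2\sqrt n$ for all $j$, and $\sum_{j\le k}y_jy_j^\top\preceq CkI$ for $n\le k\le N$.*

*(b) For every $q\in\mathbb R^n$, at least $N/3$ indices satisfy $y_j^\top q\ge0$.*

*(c) For every $q$, the set $J_q=\{j\le m:y_j^\top q\ge0\}$ satisfies $\sum_{j\in J_q}y_jy_j^\top\succeq\frac m{10}I$. Moreover $\max_{j\le m}y_j^\top q\ge\|q\|$.*

*(d) For all $Q\ne0$, $\eta>0$ and $n\le k\le N$, at most $Ck(\eta+\sqrt{n/k})$ indices $i\le k$ satisfy $\|Qy_i\|\le\eta\|Q\|_F$.*

*(e) $A\succeq cI$ and $N\bar y\bar y^\top\preceq3A$. Also $\lambda_k(A)\le C(n/k)^{2\alpha}$ for all $k\le n$, and $\lambda_k(A)\ge c(n/k)^{2\alpha}$ for $k\le L$. In particular, $\operatorname{tr}A\asymp n^{2\alpha}$.*

*Proof.* Part (a) follows from (F3) and (F1), and (b) from (F2). For (d), apply (F2) to slabs and (F4) to the empirical measure. The union bounds over $j$ and $k$ cost only a polynomial factor.

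For (c), take a unit vector $u$. By symmetry, the set $\{y:y^\top q\ge0,\ |y^\top u|\ge1\}$ has Gaussian measure greater than $0.15$. It is a disjoint union of two sets covered by (F2), so it contains at least $m/10$ of $y_1,\dots,y_m$, simultaneously for all $q,u$. This proves the first claim, and $u=q/\|q\|$ gives the second.

For (e), apply (b) to $\pm q$. At least $N/3$ of the numbers $p_jy_j^\top q$ are zero or opposite in sign to $\bar y^\top q$, so $q^\top Aq\ge\frac N3(\bar y^\top q)^2$. Hence
$$S:=\sum_jp_j^2y_jy_j^\top=A+N\bar y\bar y^\top\quad\text{satisfies}\quad A\preceq S\preceq4A.$$
By (c), $S\succeq p_m^2\frac m{10}I=cI$. By (a) and a dyadic decomposition,
$$\lambda_k(S)\le\Big\|\sum_{j\ge k}p_j^2y_jy_j^\top\Big\|\le C\sum_{l\ge0}p_{2^lk}^2\,2^{l+1}n\le C(n/k)^{2\alpha}.$$
Finally, by (F1) the first $\lfloor L\rfloor$ queries have Gram matrix at least $\frac n4I$ w.h.p. Thus $\lambda_k(S)\ge p_k^2n/4$ for $k\le L$. ∎

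### B.2 Condition on $(G,Y)$: weak facts

For $g\sim\mathcal N(0,1)$, let $\psi(u)=\mathbb E(g-u)_+^2$. Then $\psi(u)\ge\mathbb P(g\ge u+1)=e^{-(1+o(1))u^2/2}$ as $u\to\infty$.

**Lemma B.2.** *Let $z\sim\mathcal N(0,Q)$ in $\mathbb R^k$ with $Q\ne0$, and put $\bar\sigma^2=\operatorname{tr}Q/k$. For $u\ge0$,*
$$\mathbb P\big(\max_jz_j\le u\bar\sigma\big)\le2\exp\Big(-\frac{\psi(u)\operatorname{tr}Q}{2\|Q\|}\Big).$$

*Proof.* Put $\tau=u\bar\sigma$ and $\phi=\|(z-\tau\mathbf 1)_+\|$. The function $v\mapsto\mathbb E(\sqrt v\,g-\tau)_+^2$ is convex, because its derivative $\mathbb P(\sqrt v\,g>\tau)$ is nondecreasing. Jensen's inequality gives $\mathbb E\phi^2\ge\psi(u)\operatorname{tr}Q$.

As a function of a standard Gaussian vector, $\phi$ is $\|Q\|^{1/2}$-Lipschitz. So (F3) gives $(\mathbb E\phi)^2\ge\psi(u)\operatorname{tr}Q-\|Q\|$ and $\mathbb P(\phi=0)\le\exp(-(\mathbb E\phi)^2/(2\|Q\|))$. ∎

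Set $\varepsilon_0=1/(28\gamma)$. Call fact $i$ *strong* if
$$b_{ii}>\varepsilon_0\max\Big\{\sqrt L\,\|Vy_i\|,\ \max_jb_{ji}\Big\},\tag{6}$$
and *weak* otherwise.

**Lemma B.3.** *For any function $W$ of $(G,Y)$, w.h.p. at most $n$ weak facts are recovered.*

*Proof.* Condition on $(G,Y)$ with $Y\in\mathcal E_Y$, and let $i$ be weak. If $Vy_i=0$, all scores vanish and $i$ is not recovered. Otherwise rescale so that $\|Vy_i\|=1$, use (5), and put $b^*=\max_jb_{ji}$.

If $b^*\ge8\sqrt{\log N}$, then $b_{ii}\le b^*/2$. Recovery requires $z_i-z_j\ge4\sqrt{\log N}$ for the maximizing $j$, which has probability at most $N^{-4}$.

Otherwise $b_{ii}\le8\varepsilon_0\sqrt{\log N}$. The set $J=\{j\ne i:b_{ji}\ge0\}$ has at least $N/3-1$ elements. The covariance of $z_J$ has norm at most $1$ and trace at least $|J|-n=(1-o(1))|J|$. By Lemma B.2,
$$\max_{j\in J}z_j>(1-\varepsilon_0)\sqrt{2\log N}$$
except with probability $2\exp(-N^{\varepsilon_0})$. Recovery then requires $z_i>(1-7\varepsilon_0)\sqrt{2\log N}$, which has probability at most $N^{-1+14\varepsilon_0}\le\sqrt n/N$.

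The conditional expected number of recovered weak facts is therefore at most $2\sqrt n$. Markov's inequality finishes the proof. ∎

### B.3 Interference from frequent facts

Put $N_\star=\Phi(n)$. The next bound is uniform over matrices, so it applies however $M$ depends on $Y$.

**Lemma B.4.** *Let $N_1$ be a deterministic integer with $N_\star\le N_1\le\min\{N,n^2\}$. W.h.p., for every $Q\in\mathbb R^{n\times n}$, all but $CN_1/L$ indices $i\in(m,N_1]$ satisfy*
$$\max_{j\le m}y_j^\top Qy_i\ge c\sqrt{L/n}\,\|Q\|_*.\tag{7}$$

*Proof.* Normalize $\|Q\|_*=1$. Let $k=\lceil n/L^3\rceil$, and split a singular value decomposition as $Q=Q_1+Q_2$, where $Q_1$ carries the top $k$ singular values.

*Case 1: $\|Q_1\|_*\ge1/2$.* Then $\|Q\|_F\ge1/(2\sqrt k)$. By Lemma B.1(d) with $\eta=1/L$, all but $CN_1/L$ indices satisfy $\|Qy_i\|\ge\|Q\|_F/L\ge c\sqrt{L/n}$. Lemma B.1(c) gives (7) for these indices.

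*Case 2: $\|Q_2\|_*\ge1/2$.* Then $\|Q_2\|_F^2\ge1/(4n)$ and $\|Q_2\|\le1/k$. Fix such a $Q$. Condition on $y_1,\dots,y_m$, assuming they satisfy Lemma B.1(c) and $\sum_{j\le m}y_jy_j^\top\preceq CmI$.

For $i>m$, the vectors $q=Q_1y_i$ and $Q_2y_i$ are independent. Given $q$, the Gaussian vector $(y_j^\top Q_2y_i)_{j\in J_q}$ has a covariance of trace at least $m/(40n)$ and norm at most $Cm/k^2$. On $J_q$ we have $y_j^\top Qy_i\ge y_j^\top Q_2y_i$. Put $\kappa=1/(4\alpha)$. Lemma B.2 with $u=\sqrt{\kappa L}$ gives
$$\mathbb P\Big(\max_{j\le m}y_j^\top Qy_i\le\sqrt{\tfrac{\kappa L}{40n}}\Big)\le2\exp\big(-c\,\psi(u)k^2/n\big)\le\exp(-n^{1-\kappa}).$$
These events are conditionally independent over $i$, and $N_1\ge n^{1+2\kappa}/L$. So the probability that more than $N_1/L$ of them occur is at most
$$2^{N_1}\exp(-n^{1-\kappa}N_1/L)\le\exp(-n^{2+\kappa/2}).$$
The matrices of Case 2 contain an $n^{-2}$-net in Frobenius norm of size at most $(3n^2)^{n^2}$, and we take a union bound over it. On $\mathcal E_Y$, moving to the nearest net point changes $y_j^\top Qy_i$ by at most $4/n=o(\sqrt{L/n})$. ∎

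**Proof of Theorem 1.** We may assume $N\ge N_\star$. By Lemma B.3, it suffices to count strong facts on $\mathcal E_Y$.

Lemma B.1(a,c) gives $b_{ii}\le2\sqrt n\,p_i\|My_i\|$ and $\max_jb_{ji}\ge p_m\|My_i\|$, where $p_m=c/\sqrt n$. A strong fact therefore has $p_i\ge c/n$, so
$$i\le N_1:=\min\{N,\lceil Cn^{1+1/(2\alpha)}\rceil\}.$$
Apply Lemma B.4 with $Q=M$. Discard the indices $i\le N_\star$ and the $CN_1/L=o(N_\star)$ exceptional indices.

Write $p_i=w_i\sqrt L/n$, where $w_i=(N_\star/i)^\alpha$. By (6) and (7), each remaining strong fact satisfies $w_i\,y_i^\top My_i>c\|M\|_*$. On the other hand, the singular value decomposition of $M$, Cauchy–Schwarz and Lemma B.1(a) give
$$\sum_{i>N_\star}w_i|y_i^\top My_i|\le\|M\|_*\Big\|\sum_{i>N_\star}w_iy_iy_i^\top\Big\|\le C\|M\|_*\sum_{l\ge0}2^{-l\alpha}\,2^{l+1}N_\star\le CN_\star\|M\|_* .$$
Hence at most $CN_\star$ strong facts remain. If $M=0$, there are none. ∎

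## C Appendix: Proofs in Section 3

### C.1 Condition on the gradient: a rare query stays random

**Lemma C.1 (Decoupling).** *Let $m\le i\le N$ and $j\ne i$. On an extension of the probability space, there is a $\sigma$-field $\mathcal F_{ij}$ for which $A,\bar y,G,x_j$ are measurable and the following holds. Outside an $\mathcal F_{ij}$-event of probability at most $Ce^{-n}$, for all $\mathcal F_{ij}$-measurable unit vectors $u$ and $n\times n$ matrices $Q$, and all $t>0$,*
$$\mathbb P\big(|u^\top y_i|>t\mid\mathcal F_{ij}\big)\le Ce^{-t^2/8},\qquad\mathbb P\big(|u^\top y_i|\le t\mid\mathcal F_{ij}\big)\le4t,\tag{8}$$
$$\mathbb E\big[\,|y_i^\top Qy_i-\operatorname{tr}Q|\ \big|\ \mathcal F_{ij}\big]\le C\big(\sqrt{n/i}\,\|Q\|_*+\|Q\|_F\big).\tag{9}$$

*Proof.* **Splitting the queries.** For $k\le i$, realize
$$p_ky_k=p_iz_k+(p_k^2-p_i^2)^{1/2}z_k'$$
with independent standard Gaussian vectors $z_k,z'_k$. In particular $y_i=z_i$. Let $Z,Z'\in\mathbb R^{i\times n}$ have rows $z_k^\top$ and $(p_k^2-p_i^2)^{1/2}z_k'^\top$. The last row of $Z'$ is zero.

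Let $E_0\subset\mathbb R^i$ be spanned by the columns of $Z'$ and, if $j<i$, by $e_j$. Then $e_i\perp E_0$. Let $\Pi$ be the orthogonal projection onto $E=E_0+\mathbb R\mathbf 1$, and put
$$S=Z^\top(I-\Pi)Z,\qquad\mathcal G=\sigma\big(Z',\ (y_k)_{k>i},\ \Pi Z,\ S\big).$$
The quantities $Z^\top Z$, $Z^\top Z'$, $Z^\top\mathbf 1$ and $y_j$ are $\mathcal G$-measurable. Since $p_iZ+Z'$ has rows $p_ky_k^\top$, so are $A$, $\bar y$ and $K^\top e_j$.

**The law of $y_i$ given $\mathcal G$.** Let $h=\dim E^\perp\ge i-n-2\ge i/2$. Given $Z'$, the matrix $(I-\Pi)Z$, written in an orthonormal basis of $E^\perp$, is an $h\times n$ standard Gaussian matrix independent of $\Pi Z$. Its polar factor is Haar distributed and independent of $S$. Therefore, given $\mathcal G$,
$$y_i\overset d=\zeta+B\theta,\qquad\zeta=Z^\top\Pi e_i,\qquad B=\|(I-\Pi)e_i\|\,(S/h)^{1/2},\tag{10}$$
where $\theta$ consists of the first $n$ coordinates of a uniform point on the sphere of radius $\sqrt h$ in $\mathbb R^h$.

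**Adding the gradient.** Given all query-side variables, the rows of $[XK,\ x_j]$ are i.i.d. centered Gaussian vectors. Their covariance is determined by $A$ and $K^\top e_j$, so it is $\mathcal G$-measurable. Thus $(G,x_j)$ and $y_i$ are conditionally independent given $\mathcal G$. Hence (10) remains valid given $\mathcal F_{ij}=\mathcal G\vee\sigma(G,x_j)$.

**Estimates.** Let $w$ be the projection of $\mathbf 1$ onto $E_0^\perp$. Then $w_i=1$ and $\Pi e_i=w/\|w\|^2$. By (F2) applied to the $z'_k$, with probability at least $1-e^{-n}$ every vector of $E_0$ has at least $i/3-1$ nonpositive coordinates. In that case $\|w\|^2=\operatorname{dist}(\mathbf 1,E_0)^2\ge i/4$.

Given $Z'$, we have $\zeta\sim\mathcal N(0,\|w\|^{-2}I_n)$. Applying (F1) to $\zeta$ and $S$ shows that, outside an event of probability $Ce^{-n}$,
$$\|\zeta\|+\|B-I\|\le C\sqrt{n/i}\le\tfrac12 .$$
Here $C$ is absolute, and the last inequality holds by the choice of $C_0$.

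The vector $\theta$ is centered and isotropic. Its unit marginals have density at most $1$ and even moments at most those of $\mathcal N(0,1)$. This gives (8). Also $\operatorname{Var}(\theta^\top Q'\theta)\le2\|Q'\|_F^2$ for every $Q'$. Expanding the quadratic form in $\zeta+B\theta$, and using $|\operatorname{tr}(BQB)-\operatorname{tr}Q|\le\|B^2-I\|\,\|Q\|_*$, gives (9). ∎

### C.2 A criterion for retrieval

For $x\in\mathbb R^d$, let $x^>$ be $x$ with its coordinates $a\le L$ set to zero. For a large constant $C_1$, define
$$\mathcal X=\Big\{x\in\mathbb R^d:\ \sum_{a\le k}x_a^2\le C_1k\ \ (1\le k\le d),\quad\sum_{a\le k}x_a^4\le C_1k\ \ (L^2\le k\le d)\Big\}.$$
Apply (F3), with deviation $\sqrt{8\gamma L}$, to the $\ell_2$ and $\ell_4$ norms of initial segments of a Gaussian vector. A union bound shows that w.h.p.
$$x^>\in\mathcal X\quad\text{and}\quad\|x-x^>\|\le C\sqrt L\qquad\text{for every column $x$ of $X$ or $\Xi$.}\tag{11}$$

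**Lemma C.2.** *Let $W$ be a function of $(G,A)$. Let $\mu,\nu>0$ be deterministic, and suppose that $r=n\mu^2/\nu^2\gg L$ and $\|T\|_*=O_{\mathbb P}(n\mu)$.*

*(i) If $\|V\|_F=\Omega_{\mathbb P}(\nu)$, then $\operatorname{Rec}(W)=O_{\mathbb P}(\Phi(r))$.*

*(ii) If $\operatorname{tr}M=\Omega_{\mathbb P}(n\mu)$ and $\|V\|_F+\sup_{x\in\mathcal X}\|V^\top x\|=O_{\mathbb P}(\nu)$, then $\operatorname{Rec}(W)=\Omega_{\mathbb P}(\min\{N,\Phi(r)\})$. If moreover $N\ll\Phi(r)$, then $\operatorname{Acc}(W)\xrightarrow{\mathbb P}1$.*

*Proof.* The matrices $V,T,M$ are measurable for every $\mathcal F_{ij}$. On $\mathcal E_Y$ we have $\|M\|_*\le C\|T\|_*$ and $\|M\|_F\le C\|T\|_F$. Note also that $\Phi(r)\gg n$ and
$$p_i\,n\mu=(\Phi(r)/i)^\alpha\,\nu\sqrt L.\tag{12}$$

**(i)** Fix $\omega>1$. The event $\mathcal A=\{\|M\|_*\le\omega n\mu,\ \|V\|_F\ge\nu/\omega\}$ is determined by $(G,A)$. Its probability is eventually as close to one as we wish when $\omega$ is large.

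Take $i=\lambda\Phi(r)$ with $\lambda\ge1$. If $\mathcal A$ holds and $i$ is strong, then (6) and (12) force
$$\|Vy_i\|\le\lambda^{-(\alpha+1)/2}\|V\|_F\qquad\text{or}\qquad|y_i^\top My_i|>\varepsilon_0\omega^{-2}\lambda^{(\alpha-1)/2}\|M\|_* .$$
Condition on $\mathcal F_{i1}$, outside its exceptional event. By (8) and (F4), the first alternative has probability at most $C\lambda^{-(\alpha+1)/2}$. By (8) and the singular value decomposition, $y_i^\top My_i$ has conditional $L^q$ norm at most $C_q\|M\|_*$. Markov's inequality with $q=(\alpha+1)/(\alpha-1)$ bounds the probability of the second alternative by $C_\omega\lambda^{-(\alpha+1)/2}$.

Since $(\alpha+1)/2>1$, summing over $i$ shows that the expected number of strong facts on $\mathcal A$ is at most $C_\omega\Phi(r)+CNe^{-n}$. Lemma B.3 gives the claim.

**(ii)** Let $i=i_n\le N$ be any sequence with $n\ll i\ll\Phi(r)$. We show that fact $i$ is recovered w.h.p. By (8), $\|Vy_i\|=O_{\mathbb P}(\nu)$.

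*Wrong scores.* For $j\ne i$, the vector $V^\top x_j^>$ is $\mathcal F_{ij}$-measurable. By (8),
$$|(x_j^>)^\top Vy_i|\le C\sqrt L\,\|V^\top x_j^>\|$$
except with probability $N^{-2}+Ce^{-n}$. A union bound over $j$, together with (11), gives w.h.p.
$$\max_{j\ne i}|x_j^\top Vy_i|\le C\sqrt L\Big(\|Vy_i\|+\sup_{x\in\mathcal X}\|V^\top x\|\Big)=O_{\mathbb P}(\nu\sqrt L).\tag{13}$$

*Correct score.* The first $\lfloor L\rfloor$ rows of $\Xi$ form a matrix of norm $O_{\mathbb P}(\sqrt n)$. They contribute $O_{\mathbb P}(\sqrt n)\|V\|_F$ to $\|T\|_F$. By (11), the remaining rows contribute at most $\sqrt n\sup_{\mathcal X}\|V^\top x\|$. Hence
$$\|T\|_F=O_{\mathbb P}(\sqrt n\,\nu)=o_{\mathbb P}(n\mu).$$
Now (9) gives $y_i^\top My_i=\operatorname{tr}M+o_{\mathbb P}(n\mu)=\Omega_{\mathbb P}(n\mu)$. Lemma B.1(e) gives $\|M^\top\bar y\|\le\sqrt{3/N}\,\|T\|_F$, so $\bar y^\top My_i=O_{\mathbb P}(\nu)$ by (8). By (5),
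$$x_i^\top Vy_i=p_i\,y_i^\top My_i+O_{\mathbb P}(\nu).$$
By (12), $p_in\mu\gg\nu\sqrt L$, so the correct score exceeds (13) w.h.p.

*Counting.* Let $k\le N$ satisfy $n\ll k\ll\Phi(r)$. Apply the above to the worst index in $[\delta k,k]$ and let $\delta\downarrow0$. This shows that $(1-o_{\mathbb P}(1))k$ of the first $k$ facts are recovered. Taking $k=N$ gives the accuracy claim.

Put $N'=\min\{N,\Phi(r)\}$. If the $\Omega_{\mathbb P}$ claim failed, then along a subsequence $\mathbb P(\operatorname{Rec}(W)\le\delta_nN')$ would stay bounded away from zero for some $\delta_n\to0$. Choosing $n+\delta_nN'\ll k\ll N'$ gives a contradiction. ∎

### C.3 Muon

In Sections C.3 and C.4 we condition on $Y\in\mathcal E_Y$. All estimates are uniform in $Y$, and $w_a^\top$ denotes row $a$ of $W$. Summing over dyadic blocks shows that, for nonnegative numbers $z_a$ and fixed $t\in\mathbb R$,
$$\sum_{a\le k}z_a\le Zk\ \text{ for all }k\quad\Longrightarrow\quad\sum_{a\le k}a^tz_a\le C_tZ\sum_{a\le k}a^t\ \text{ for all }k.\tag{14}$$

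**Lemma C.3.** *Let $\Lambda$ be a positive diagonal matrix, possibly random, and let $W=\operatorname{msign}(\Lambda\Xi A^{1/2})$. For fixed $\epsilon>0$ and $\epsilon n\le k\le n$,*
$$\operatorname{tr}(A^{-1/2}\Xi^\top\Lambda W)\ge c_\epsilon\,n\,\varsigma_k(\Lambda\Xi).\tag{15}$$
*Moreover, with $u_a=\xi_a/\|\xi_a\|$,*
$$\|w_a\|^{-2}\le1+\frac{\sum_{a'\ne a}\Lambda_{a'}^2(\xi_{a'}^\top u_a)^2}{\Lambda_a^2\|\xi_a\|^2}.\tag{16}$$

*Proof.* Put $\widetilde G=\Lambda\Xi A^{1/2}$. The trace in (15) equals $\operatorname{tr}(A^{-1}(\widetilde G^\top\widetilde G)^{1/2})$. Let $P'$ project away from the top $\lfloor k/2\rfloor$ eigenvectors of $A$. Lemma B.1(e) gives $A^{-1}\succeq c_\epsilon P'$, and Ky Fan's principle gives
$$\operatorname{tr}\big(P'(\widetilde G^\top\widetilde G)^{1/2}\big)\ge\sum_{l>k/2}\varsigma_l(\widetilde G)\ge\tfrac k2\varsigma_k(\widetilde G)\ge ck\,\varsigma_k(\Lambda\Xi).$$
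For (16), note that $WW^\top$ projects onto the range of $\Lambda\Xi$. So $\|w_a\|^2\ge(e_a^\top v)^2/\|v\|^2$ for $v=\Lambda\Xi u_a$. ∎

**Lemma C.4.** *$W_{\rm Muon}$ satisfies (2) with $r=r_{\rm Muon}$.*

*Proof.* Take $\mu^2=\sum_{n/2<a\le d}\sigma_a^2$ and $\nu^2=s_2$. Then $n\mu^2/\nu^2=r_{\rm Muon}\gg L$ and $\mu\ge cn^{1/2-\beta}$.

Since $\|W\|=1$, we have $\|T\|_*\le\|\Sigma\Xi\|_*$. Bound the first $n$ rows one at a time, and the rest by $\sqrt n$ times their Frobenius norm:
$$\mathbb E\|T\|_*\le\sqrt n\sum_{a\le n}\sigma_a+n\Big(\sum_{n<a\le d}\sigma_a^2\Big)^{1/2}\le Cn\mu .$$
Next apply (F1) to the rows $a>n/2$ and the first $k=\lceil\epsilon n\rceil$ columns of $\Xi$, with $u=k$. For a small fixed $\epsilon$, w.h.p.
$$\varsigma_k(\Sigma\Xi)\ge\mu-Cn^{-\beta}\sqrt k\ge\mu/2 .$$
So $\operatorname{tr}M\ge cn\mu$ by (15). Also $\|V\|_F^2\le s_2$, and (14) gives $\|V^\top x\|^2\le\|\Sigma x\|^2\le Cs_2$ on $\mathcal X$. Lemma C.2(ii) now gives the lower bound and the accuracy claim.

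For $\beta<1/2$, the upper bound is Theorem 1. For $\beta\ge1/2$, we have $s_2\le CL$, and the numerator in (16) has mean at most $s_2$. Hence $\mathbb P(\|w_a\|^2\le1/2)\to0$ uniformly over $a\le n^{1/3}$. By (F4), w.h.p.
$$\|V\|_F^2\ge\tfrac14\sum_{a\le n^{1/3}}\sigma_a^2\ge cs_2,$$
and Lemma C.2(i) applies. ∎

### C.4 The chain

Define
$$D_a=\Big(\frac{\operatorname{tr}A}{\xi_a^\top A\xi_a}\Big)^{1/2},\qquad g_a=D_aA^{1/2}\xi_a,\qquad H=\sum_ag_ag_a^\top,\qquad H_{-a}=H-g_ag_a^\top .$$
With $D=\operatorname{diag}(D_a)$, we have $W_{\rm chain}=\operatorname{msign}(D\Xi A^{1/2})$. Its rows $w_a=H^{-1/2}g_a$ are exchangeable, so $\mathbb E\|w_a\|^2=n/d$.

By Lemma B.1(e), for every fixed $k$ the variable $D_a^{-2}$ is at least a constant $c_k$ times a $\chi_k^2$ variable. Also, $D_a^{-1}$ is a $1$-Lipschitz function of $\xi_a$. Hence
$$\mathbb ED_a^{-2}=1,\qquad\mathbb ED_a^q\le C_q\ \text{ for each fixed }q>0,\qquad\min_aD_a\ge c/\sqrt L\ \text{ w.h.p.}\tag{17}$$

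**Lemma C.5.** *There is a constant $\epsilon_1\in(0,1)$ such that, with $k_1=\min\{n,\lceil\epsilon_1d\rceil\}$, w.h.p.*
$$\varsigma_{k_1}(D\Xi)\ge c\sqrt d\qquad\text{and}\qquad H_{-a}+dI\succeq c\,dA\quad\text{for all }a.$$

*Proof.* Let $E_1$ be spanned by the top $k_1$ eigenvectors of $A$. If $\epsilon_1$ is small, then w.h.p. every unit $v\in E_1$ satisfies $\|\Xi v\|\ge\frac34\sqrt d$, and $\|\Xi_Jv\|\le\frac14\sqrt d$ for every set $J$ of $\lceil\epsilon_1d\rceil$ rows. This follows from (F1) with $u=2\epsilon_1d\log(e/\epsilon_1)$ and a union bound over $J$.

By (17) and Markov's inequality, $\mathbb P(D_a^2<\epsilon_1/2)\le\epsilon_1/2$. So w.h.p. fewer than $\epsilon_1d-1$ rows have $D_a^2<\epsilon_1/2$. Discarding these rows and row $a$ shows that
$$Q_a=\sum_{a'\ne a}\min\{D_{a'},1\}^2\,\xi_{a'}\xi_{a'}^\top$$
satisfies $v^\top Q_av\ge cd\|v\|^2$ on $E_1$, for all $a$ at once. This proves the first claim.

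Also $\|Q_a\|\le\|\Xi\|^2\le Cd$ w.h.p. For $v=v_1+v_2\in E_1\oplus E_1^\perp$, we therefore have
$$cd\|v_1\|^2\le2v^\top Q_av+Cd\|v_2\|^2 .$$
Since $k_1\ge\epsilon_1n$, Lemma B.1(e) gives $\|v_2\|^2\le Cv^\top A^{-1}v$. Thus $Q_a+dA^{-1}\succeq cdI$. Conjugating by $A^{1/2}$ proves the second claim. ∎

**Lemma C.6 (Signal).** *For the chain, $\operatorname{tr}M=\Omega_{\mathbb P}(ns_1/\sqrt d)$.*

*Proof.* We have $\operatorname{tr}M=\sum_a\sigma_a\,\xi_a^\top A^{-1/2}w_a$ and
$$w_a=\frac2\pi\int_0^\infty(H+t^2I)^{-1}g_a\,dt .$$
Let $w_a'$ be the part of this integral over $t\le t_0:=n^{-1/4}\sqrt d$. For a given $a$, put
$$R_t=(H_{-a}+t^2I)^{-1},\qquad\Delta_t=\xi_a^\top A^{-1/2}R_tA^{1/2}\xi_a-\operatorname{tr}R_t .$$
The Sherman–Morrison formula gives $\xi_a^\top A^{-1/2}w_a=\mathrm I_a+\mathrm{II}_a+\mathrm{III}_a$, where
$$\mathrm I_a=\xi_a^\top A^{-1/2}w'_a,\qquad\mathrm{II}_a=\frac2\pi\int_{t_0}^\infty\frac{D_a\Delta_t}{1+g_a^\top R_tg_a}\,dt,\qquad\mathrm{III}_a=\frac2\pi\int_{t_0}^\infty\frac{D_a\operatorname{tr}R_t}{1+g_a^\top R_tg_a}\,dt .$$

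**First term.** The matrix $W'$ with rows $w_a'^\top$ has singular values $\frac2\pi\arctan\big(t_0/\varsigma_k(D\Xi A^{1/2})\big)\le1$. Fix $\delta\in(0,1)$ and let $k=\lceil(1-\delta)n\rceil$. By (F1), (17) and $A\succeq cI$, w.h.p.
$$\varsigma_k(D\Xi A^{1/2})\ge c_\delta\sqrt{d/L}\gg t_0 .$$
Letting $\delta\downarrow0$ gives $\mathbb E\|W'\|_F^2=o(n)$. By exchangeability, $\mathbb E\|w'_a\|^2=o(n/d)$. Cauchy–Schwarz then gives $\mathbb E|\mathrm I_a|=o(n/\sqrt d)$.

**Second term.** The event $\mathcal H_a=\{H_{-a}+dI\succeq cdA\}$ and the matrix $R_t$ are independent of $\xi_a$. By (17) and the variance formula for Gaussian quadratic forms, $\mathbb E_{\xi_a}[D_a|\Delta_t|]\le C\|R_tA^{1/2}\|_F$. On $\mathcal H_a$,
$$\|R_tA^{1/2}\|_F^2=\operatorname{tr}(R_tAR_t)\le C\min\Big\{\frac nd\Big(\frac1{t^2}+\frac d{t^4}\Big),\ \frac{n^{2\alpha}}{t^4}\Big\}.$$
Use the first bound for $t\le n^\alpha\sqrt d$ and the second beyond. The denominator in $\mathrm{II}_a$ is at least $1$, so
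$$\mathbb E\big[|\mathrm{II}_a|\mathbf 1_{\mathcal H_a}\big]\le C\sqrt{n/d}\,(L+n^{1/4})+C/\sqrt d=o(n/\sqrt d).$$

**Third term.** The integrand is nonnegative, so we may restrict to $\sqrt d\le t\le2\sqrt d$. There, on $\mathcal H_a$,
$$g_a^\top R_tg_a\le CD_a^2\|\xi_a\|^2/d=O_{\mathbb P}(1).$$
Let $f_1,\dots,f_l$ be the bottom $l=\lfloor n/2\rfloor$ eigenvectors of $A$. By Lemma B.1(e) and (17), $\mathbb Ef_k^\top Hf_k\le Cd$. Hence
$$\operatorname{tr}R_t\ge\operatorname{tr}(H+4dI)^{-1}\ge\frac{l^2}{\sum_{k\le l}f_k^\top Hf_k+4dl}=\Omega_{\mathbb P}(n/d).$$
Since $D_a=\Omega_{\mathbb P}(1)$, we get $\mathrm{III}_a=\Omega_{\mathbb P}(n/\sqrt d)$.

The law of $\mathrm{III}_a$ does not depend on $a$, so (F4) gives $\sum_a\sigma_a\mathrm{III}_a=\Omega_{\mathbb P}(ns_1/\sqrt d)$. By Lemma C.5, all the $\mathcal H_a$ hold together w.h.p. The other two weighted sums are therefore $o_{\mathbb P}(ns_1/\sqrt d)$ by Markov's inequality. ∎

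**Lemma C.7 (Interference).** *For the chain, $\sup_{x\in\mathcal X}\|V^\top x\|=O_{\mathbb P}\big((s_1+\sqrt{ns_2})/\sqrt d\big)$.*

*Proof.* If $\epsilon_1d<n$, the bound $\|V^\top x\|\le\|\Sigma x\|\le C\sqrt{s_2}$ suffices. Otherwise $k_1=n$. Since $WW^\top$ projects onto the range of $D\Xi$, Lemma C.5 gives w.h.p.
$$\|V^\top x\|\le Cd^{-1/2}\|\Xi^\top D\Sigma x\|.$$

Put $\rho=\beta-1/2$ if $\beta>1/2$, and $\rho=1/2$ otherwise. In both cases $\sum_{a\le L^2}a^{\rho-2\beta}\le Cs_2$. Let $q=2/\rho\ge4$. By (17) and the maximal inequality for averages of i.i.d. variables,
$$Z:=\max_{k\le d}\Big(\frac1k\sum_{a\le k}D_a^q\Big)^{1/q}=O_{\mathbb P}(1).$$
We have $D_a^2\le Z^2a^\rho$ for all $a$. For $x\in\mathcal X$ and $L^2\le k\le d$, Cauchy–Schwarz gives $\sum_{a\le k}D_a^2x_a^2\le CZ^2k$. Use the first bound for $a\le L^2$ and the second for $a>L^2$. Then (14) yields $\|D\Sigma x\|^2\le CZ^2s_2$.

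Split the rows into $J_0=[1,n]$ and $J_l=(2^{l-1}n,2^ln]\cap[1,d]$ for $l\ge1$. By (F1), w.h.p. $\|\Xi_{J_l}\|\le C\sqrt{2^ln}$ for all $l$. For $l\ge1$ we also have $\|(D\Sigma x)_{J_l}\|\le CZ(2^ln)^{1/2-\beta}$. Therefore
$$\|\Xi^\top D\Sigma x\|\le CZ\Big(\sqrt{ns_2}+\sum_{l\ge1:\ 2^{l-1}n<d}(2^ln)^{1-\beta}\Big)\le CZ\big(\sqrt{ns_2}+s_1\big),$$
because $s_1\asymp d^{1-\beta}$. ∎

**Lemma C.8.** *$W_{\rm chain}$ satisfies (2) with $r=r_{\rm chain}$.*

*Proof.* Take $\mu=s_1/\sqrt d$ and $\nu=(s_1+\sqrt{ns_2})/\sqrt d$. Then $n\mu^2/\nu^2\asymp r_{\rm chain}\gg L$. From $\mathbb E\|w_a\|^2=n/d$ we get
$$\mathbb E\|T\|_*\le\sum_a\sigma_a\,\mathbb E\big[\|\xi_a\|\|w_a\|\big]\le n\mu,\qquad\mathbb E\|V\|_F^2=ns_2/d\le\nu^2 .$$
Together with Lemmas C.6 and C.7, this verifies the hypotheses of Lemma C.2(ii).

For the upper bound, use (16) with $\Lambda=D$. By (17), its numerator has mean at most $Cd$ and its denominator is $\Omega_{\mathbb P}(n)$. So $\|w_a\|^2=\Omega_{\mathbb P}(n/d)$, and (F4) gives $\|V\|_F^2=\Omega_{\mathbb P}(ns_2/d)$. Lemma C.2(i), now with $\nu^2=ns_2/d$, gives $\operatorname{Rec}(W)=O_{\mathbb P}(\Phi(s_1^2/s_2))$. Theorem 1 supplies the bound $O_{\mathbb P}(\Phi(n))$. ∎

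### C.5 Gradient descent and the main theorem

**Lemma C.9.** *For every positive diagonal $\Sigma$, $\ \mathbb E\operatorname{Rec}(G)\le Cn^{1/(2\alpha)}L$.*

*Proof.* Fix $i$, condition on $Y$, and put $u=Ky_i/\|Ky_i\|$. The score vector is a positive multiple of $X^\top\Sigma^2Xu$. Given $Xu$, this has the law of
$$\|\Sigma Xu\|^2u+\|\Sigma^2Xu\|\,(I-uu^\top)g,\qquad g\sim\mathcal N(0,I_N).$$
This is a positive multiple of $g+tu$ for some random real $t$.

Let $J_+=\{j:u_j\ge u_i\}$ and $J_-=\{j:u_j\le u_i\}$. Recovery requires $g_i$ to be the largest entry of $g$ on $J_+$ if $t\ge0$, and on $J_-$ if $t<0$. Its probability given $Y$ is thus at most $1/|J_+|+1/|J_-|$.

Now condition only on $y_i$. We have $\|y_i\|\le2\sqrt n$ except with probability $e^{-n/2}$. The sign of $u_j-u_i$ is that of $p_jy_j^\top y_i-p_i\|y_i\|^2$, and these signs are independent over $j\ne i$. Each $j\ne i$ lies in $J_-$ with probability at least $1/2$. Each $j\le in^{-1/(2\alpha)}$ lies in $J_+$ with probability at least $\mathbb P(\mathcal N(0,1)\ge2)$.

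Both sets contain $i$, and $\mathbb E(1+\operatorname{Bin}(l,c))^{-1}\le1/(c(l+1))$. So fact $i$ is recovered with probability at most $Cn^{1/(2\alpha)}/i+2/N+e^{-n/2}$. Sum over $i\le N$. ∎

**Proof of Theorem 2.** Combine Lemmas C.4, C.8 and C.9. ∎

**Proof of Corollary 1.** Theorem 2 gives (3) in the stated window. Such an $N$ exists whenever $r_{\rm chain}\gg r_{\rm Muon}$, and it satisfies $n\ll N\le n^2$.

Conversely, (3) and (2) force $N=O(\Phi(r_{\rm chain}))$ and $N\gg\Phi(r_{\rm Muon})$. Hence $r_{\rm chain}\gg r_{\rm Muon}$.

By the table in Section 3, the ratio $r_{\rm chain}/r_{\rm Muon}$ has order
$$\min\{n^{2\beta-1},(d/n)^{2-2\beta}\},\qquad\frac{\min\{\log n,\ d/n\}}{\log(2d/n)},\qquad1$$
for $\beta>1/2$, $\beta=1/2$ and $\beta<1/2$ respectively. The three cases follow. ∎

## D Appendix: Proofs in Section 4

**Proof of Proposition 1.** Rescale $W$ to have unit rows. Then $\|V\|_F^2=s_2$ and
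$$\|T\|_*\le\sum_a\sigma_a\|\xi_a\|=O_{\mathbb P}(\sqrt n\,s_1).$$
Lemma C.2(i) with $\mu=s_1/\sqrt n$ and $\nu^2=s_2$ gives $\operatorname{Rec}(W)=O_{\mathbb P}(\Phi(s_1^2/s_2))$. Combine this with Theorem 1. ∎

**Proof of Proposition 2.** By (4), $\widehat\Sigma=\sqrt{\operatorname{tr}A}\;\Sigma D^{-1}$. The matrix $W=\sqrt{\operatorname{tr}A}\;W_{\rm white}$ is a function of $(G,A)$ and recovers the same facts as $W_{\rm white}$. It has
$$V=D\operatorname{msign}(D\Xi A^{1/2}),$$
which does not involve $\Sigma$. None of (17) and Lemmas C.1–C.3 and C.5 used Assumption 2.

Take $\mu=\nu=\sqrt d$, so that $r=n$. By (15) and Lemma C.5, $\operatorname{tr}M\ge cn\sqrt d$ w.h.p. By (17),
$$\|T\|_*\le\sqrt n\,\|D\Xi\|_F=O_{\mathbb P}(n\sqrt d),\qquad\|V\|_F\le\|D\|_F=O_{\mathbb P}(\sqrt d),$$
and
$$\sup_{x\in\mathcal X}\|V^\top x\|\le\sup_{x\in\mathcal X}\|Dx\|\le\Big(C_1d\sum_aD_a^4\Big)^{1/4}=O_{\mathbb P}(\sqrt d).$$
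Lemma C.2(ii) gives the lower bound and the accuracy claim, and Theorem 1 gives the upper bound. ∎
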